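\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{SAGE: Logarithmic Regret and the Cost of Common Estimates in Noisy
Linear Incomplete-Information Differential Games with a Shared Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear quadratic differential game in which two agents drive the
same actuator, observe only the state, and do not know each other's state cost
matrix. The Peer-Aware Cost Estimation (PACE) framework has the agents simulate
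each other's learning and share all estimates, instead of treating the peer as
a fully informed expert. We show that nondegenerate process noise reverses the
comparison between these two approaches. Our results concern regular
stabilizing equilibria, which are the generic ones. We propose Shared Aggregate
Gain Estimation (SAGE), in which each agent, after a handshake of finite
expected length, models its peer as an expert and learns with a corrected step
size. Its regret, the cumulative squared deviation from the equilibrium inputs,
is at most $(C+\varepsilon)\log T+O(1)$ for an explicit $C$. In contrast, every
sampled scheme in which the agents best respond to common bounded predictions
has worst-case regret $\Omega(\sqrt{T/\log T})$ in every neighborhood of every
regular game. No protocol improves on the order $\log T$, even by signaling
through the plant. No protocol improves on the constant $C$ if an explicit
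coupling coefficient is at most $1/8$, or if the game is scalar and balanced.
\end{abstract}

\section{Introduction}
General-sum differential games are a standard model of shared control, where a
driver and an assistance system turn one steering column, or a person and a
robot push one handle (Li et al., 2019). In the linear quadratic case the
feedback Nash equilibrium solves coupled algebraic Riccati equations
(Ba\c{s}ar and Olsder, 1998), which neither agent can write down without the
other's cost. The usual remedy is to infer that cost while pretending that the
peer is an expert who already plays the equilibrium. Soltanian and Zhang
(2025a) point out that this is biased when the peer is also learning. In their
PACE framework each agent simulates the learning of the other. Both agents then
hold the same predictions of both feedback gains, and each best responds to the
gain predicted for its peer. Their analysis assumes noise-free dynamics and
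persistent excitation. It leaves open how quickly two such agents can learn at
best, and how much a model of the peer's learning contributes.

We study these questions under process noise when the agents share an actuator,
as they do in both examples of the PACE paper. The state then reveals the sum
of the two gains but not its split. Agreement on both gains requires the split
to become visible in the state, and this turns out to be expensive. It is also
unnecessary: an agent who knows its own cost and the equilibrium value of the
sum can compute its own share.

\medskip\noindent\textbf{Contributions.} We consider two agents with known
dynamics, fully unknown peer cost matrices, and an agreed rule for selecting a
stabilizing equilibrium, which we assume to be regular (Definition~1).
\textbf{(1) Logarithmic Regret with an Expert Model.} One protocol, SAGE,
converges in every regular game with regret $(C+\varepsilon)\log T+O(1)$. It
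needs no excitation hypothesis, no good initial guess, and no uniqueness or
best-response stability of the equilibrium (Theorem~\ref{thm:upper}).
\textbf{(2) Optimality among All Protocols.} In every regular game the order
$\log T$ is locally minimax optimal. Among protocols with subpolynomial regret,
SAGE also attains the optimal constant for predicting the peer's input, up to
$\varepsilon$. The regret constant $C$ is optimal for weakly coupled games of
any dimension and for balanced scalar games (Theorem~\ref{thm:lower}).
\textbf{(3) The Cost of Common Estimates.} Any sampled scheme with bounded
predictions that keeps the two defining properties of PACE, common predictions
and best responses, has worst-case regret $\Omega(\sqrt{T/\log T})$, whatever
estimator it uses. Under weak coupling, agreement has a positive cost even for
agents who abandon best responses in order to signal (Theorem~\ref{thm:pace}).

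\section{Related Works}
\noindent\textbf{Learning from a Learning Peer.} The contrast between expert
and learner models of the peer appears in Liu et al. (2016). Soltanian and
Zhang (2025b) extend PACE to nonlinear games with observed actions and add a
signaling term, and Li et al. (2024) study how a fully informed agent can teach
its intent. These works give no lower bounds on regret.

\smallskip\noindent\textbf{Learning Equilibria in Linear Quadratic Games.}
Policy gradient can fail to converge in these games (Mazumdar et al., 2020).
Chu et al. (2026) prove that least-squares learners who ignore their opponents
converge under a contraction condition on best responses, with a guaranteed
rate of at best $\tilde O(t^{-1/4})$. Their agents do not know the dynamics and
share no protocol, so their problem is harder than ours in those respects.

\smallskip\noindent\textbf{Aggregative Games.} Expressing an agent's action as a
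function of the aggregate goes back to Selten (1970), and estimates that feed
back into their own data were analyzed by Marcet and Sargent (1989). The
closest precedent for the mechanism of SAGE is Bonatti et al. (2017). In their
Gaussian Cournot model, prices publicly reveal only the average cost, yet play
approaches the complete-information equilibrium. They characterize strategic
behavior, whereas we ask for the best rate over all protocols.

\smallskip\noindent\textbf{Information Bounds and Implicit Communication.}
Logarithmic bounds with sharp constants are classical for one predictor or
controller (Rissanen, 1984; Lai, 1986), and Theorem~\ref{thm:lower}(a) is an
argument of that kind. Chen and G\"und\"uz (2025, 2026) study signaling through
a plant from one informed controller. Here two informed agents use the same
channel, so their parameters become dependent given the data. We control this
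dependence in Lemma~\ref{lem:leak}, in the spirit of the dependence balance
bounds of Hekstra and Willems (1989). The proof of Theorem~\ref{thm:pace}(a)
adapts the uninformative-optimum argument of Broder and Rusmevichientong (2012)
and Simchowitz and Foster (2020). Our handshake uses the known fact that
feedback allows error-free transmission of a bit with finite expected energy
(see Polyanskiy et al., 2011).

\section{Preliminaries}
\noindent\textbf{Problem Statement.} Agents $k\in\{1,2\}$ control
\begin{equation}\label{eq:dyn}
dx=\bigl(Ax+B(u_1+u_2)\bigr)dt+dw,\qquad x(0)=x_0\in\mathbb R^n .
\end{equation}
The pair $(A,B)$ is known and stabilizable, $B\in\mathbb R^{n\times m}$ has
full column rank, and $w$ is a standard Brownian motion. Any known positive
definite noise covariance reduces to this case by a change of coordinates.
Proportional input matrices reduce to it by rescaling inputs and costs. The
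cost of agent $k$ is the long-run average of $\E(x^\top Q_kx+|u_k|^2)$, where
$Q_k\succ0$ is known only to agent $k$. We write $Q=(Q_1,Q_2)$, and $-k$
denotes the peer of $k$.

Let $\cF_t$ be generated by the state up to time $t$ and by a shared random
seed independent of $w$. A \emph{protocol} specifies agent $k$'s input $u_k(t)$
and its prediction $\hat u_{-k}(t)$ of the peer's input as measurable functions
of $t$, $Q_k$ and the data in $\cF_t$. We require only that \eqref{eq:dyn} have
a weak solution with locally square integrable inputs, so arbitrary signaling
is allowed. As in PACE, both agents follow the protocol.

\smallskip\noindent\textbf{Nash Equilibrium and Coupled Riccati Equations.}
All gains below lie in
\[
\cH=\{B^\top P:P=P^\top\},\qquad p:=\dim\cH=mn-m(m-1)/2 .
\]
When $A_Y=A-BY$ is Hurwitz, let
$\cL_Y(Z)=\int_0^\infty e^{A_Y^\top t}Ze^{A_Yt}dt$. The policies $u_k=-K_kx$
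form a stabilizing feedback Nash equilibrium when $A_Y$ is Hurwitz and
\begin{equation}\label{eq:nash}
K_k=B^\top\cL_Y(Q_k+K_k^\top K_k)\quad(k=1,2),\qquad Y=K_1+K_2 .
\end{equation}
Equivalently, $K_k=\BR(Q_k,K_{-k})$, where $\BR(Q_k,K')$ is the optimal
regulator gain for $(A-BK',B)$ with weights $(Q_k,I)$. The map $\BR$ is smooth.
The agents have agreed on a rule $Q\mapsto K(Q)$ that selects an equilibrium
when one exists. At the selected equilibrium define
\begin{equation}\label{eq:M}
L=B^\top\cL_Y,\qquad M_k\Delta=-L(\Delta^\top K_k+K_k^\top\Delta),\quad
\Delta\in\cH .
\end{equation}
These are the derivatives of $\BR$ in its two arguments; see \eqref{eq:br}. The
map $L$ takes the symmetric matrices onto $\cH$.

\smallskip\noindent\textbf{Definition 1.} The game $Q$ is \textbf{regular} if
the rule is defined near $Q$ and continuous at $Q$, and $I+M_1$, $I+M_2$ and
$I-M_1M_2$ are invertible.

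\smallskip
For a semialgebraic rule, almost every game that has an equilibrium is regular
(Lemma~\ref{lem:coord}). Let $\Sigma$ be the stationary covariance, so that
$A_Y\Sigma+\Sigma A_Y^\top+I=0$. Give $\cH$ the inner product
$\langle\Delta,\Delta'\rangle=\tr(B\Delta\Sigma\Delta'^\top B^\top)$. The
operator and Frobenius norms $\|\cdot\|_\op$ and $\|\cdot\|_F$ refer to this
inner product. For a regular game put
\begin{gather}
\Gamma=(I+M_2)(I-M_1M_2)^{-1}(I+M_1),\qquad E_k=M_k(I+M_k)^{-1}\Gamma,\\
C=\|E_1\|_F^2+\|E_2\|_F^2,\qquad
\kappa=\max_k\|E_k\|_\op,\qquad \mu_k=\|M_k\|_\op .
\end{gather}
We call $\kappa$ the coupling coefficient.

\smallskip\noindent\textbf{Definition 2.} The \textbf{regret} and agent $k$'s
\textbf{prediction loss} are
\[
R_T(Q)=\sum_{k}\E\int_0^T|B(u_k+K_k(Q)x)|^2dt,\qquad
V_{k,T}(Q)=\E\int_0^T|B(u_{-k}-\hat u_{-k})|^2dt .
\]

For a single input, the $k$th integrand of $R_T$ is $|B|^2$ times the amount by
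which $u_k$ misses the minimum in agent $k$'s equilibrium
Hamilton--Jacobi--Bellman equation. Regret also controls stability. Let $x^*$
be the equilibrium trajectory with the same initial state and noise. Then
$x-x^*$ is the response of a stable linear system to the input errors, so,
locally uniformly in $Q$,
\begin{equation}\label{eq:track}
\E\int_0^T|x-x^*|^2dt\le cR_T(Q).
\end{equation}

\section{SAGE for Incomplete-Information Games with a Shared Actuator}
SAGE begins with a handshake, in which the agents exchange finitely many bits
through the plant. This places $Q$ in a ball of small radius $\delta$ around a
commonly known regular game $Q^0$ (Appendix~\ref{app:A}). In the two updates
below, $Y^0$, $\Gamma$, $E_k$ and the inner product are those of $Q^0$. The
only estimate that the agents update in common is an estimate $\hat Y$ of the
aggregate gain.

\subsection*{SAGE: Policy Update}
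Treat $Y$ as a free variable in the first equation of \eqref{eq:nash}, and let
$\phi_k(Q_k,Y)$ be its solution near $K_k(Q^0)$. Time is divided into epochs of
length $\tau_j=(1+\gamma)^j$, $j\ge0$, where $0<\gamma<1$. In epoch $j$, agent
$k$ uses
\begin{equation}\label{eq:policy}
K_k^{(j)}=\phi_k(Q_k,\hat Y_j),\qquad u_k=-K_k^{(j)}x,\qquad
\hat u_{-k}=-(\hat Y_j-K_k^{(j)})x .
\end{equation}

\noindent\textbf{Remark 1.} The gain $K_k^{(j)}$ is the exact best response to
the predicted gain $\hat Y_j-K_k^{(j)}$. Since $L$ is onto, these two gains
form the equilibrium of a game $(Q_k,\hat Q_{-k})$ with $\hat Q_{-k}\succ0$.
Agent $k$ therefore models its peer as an expert who knows $Q_k$. It does not
track what the peer predicts about $K_k^{(j)}$.

\subsection*{SAGE: Belief Update}
Both agents predict the drift $(A-B\hat Y_j)x$, so they see the same residual.
Define $g_j\in\cH$ by
\[
\langle g_j,\Delta\rangle=-\frac1{\tau_j}\int_{\text{epoch }j}
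(B\Delta x)^\top\bigl(dx-(A-B\hat Y_j)x\,dt\bigr),\qquad\Delta\in\cH,
\]
and update
\begin{equation}\label{eq:update}
\hat Y_{j+1}=\operatorname{clip}(\hat Y_j+\gamma\Gamma g_j),\qquad
\hat Y_0=Y^0 .
\end{equation}
Here clipping truncates each coordinate of $\Gamma^{-1}(\hat Y-Y^0)$ to
$[-c_0\delta,c_0\delta]$, in an orthonormal eigenbasis of
$E_1^*E_1+E_2^*E_2$. The constant $c_0$ is chosen so that the true aggregate of
every game in the ball is left unchanged.

\smallskip\noindent\textbf{Remark 2.} After the handshake, the peer's learning
enters only through the step matrix $\Gamma$. It compensates for the reaction
of both gains to a change in $\hat Y$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: SAGE for agent $k$}\\[2pt]
\textbf{Initialize:} run the handshake to obtain $Q^0$, $\delta$ and $\gamma$;
set $\hat Y_0=Y^0$.\\
\textbf{For each epoch $j$:}\\
\hspace*{1em}\textbf{1. Policy update.} Compute $K_k^{(j)}$ from
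\eqref{eq:policy} and apply it for time $\tau_j$.\\
\hspace*{1em}\textbf{2. Observation.} Compute $g_j$ from the state.\\
\hspace*{1em}\textbf{3. Belief update.} Compute $\hat Y_{j+1}$ from
\eqref{eq:update}.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$, SAGE can be tuned using only $A$, $B$, the selection
rule and $\varepsilon$ so that, for every regular $Q$ and all $T\ge1$,
\[
R_T(Q)\le(C(Q)+\varepsilon)\log T+O(1),\qquad
V_{k,T}(Q)\le(p+\varepsilon)\log T+O(1).
\]
The $O(1)$ terms are uniform on compact sets of regular games. The handshake
has finite expected duration, and $K_k^{(j)}\to K_k(Q)$ almost surely.
\end{theorem}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

\subsection*{Limits of Mutual Learning}
Fix a regular game $Q^0$ and an arbitrarily small ball $U$ of regular games
around it. Constants are evaluated at $Q^0$. The protocol may now depend on
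$Q^0$, $U$ and $T$, so the lower bounds grant the outcome of a handshake for
free. Write $\bar R_T=\sup_UR_T$ and $\bar V_{k,T}=\sup_UV_{k,T}$. Call a
scalar game ($n=m=1$) \emph{balanced} if
\begin{equation}\label{eq:bal}
\mu_k(1-\mu_{-k})\ge\mu_{-k}^2(1-\mu_k),\qquad k=1,2 .
\end{equation}

\begin{theorem}\label{thm:lower}
For any protocols, as $T\to\infty$:
\begin{itemize}
\item[(a)] If $\bar R_T\le T^{o(1)}$, then
$\liminf\bar V_{k,T}/\log T\ge p$ for $k=1,2$.
\item[(b)] In every regular game,
$\displaystyle\liminf\frac{\bar R_T}{\log T}\ge
\frac{\|M_1\|_F^2+\|M_2\|_F^2}{(1+\max_k\mu_k)^2}>0$.
\item[(c)] If $\kappa\le1/8$, or if the game is scalar and balanced, then
$\liminf\bar R_T/\log T\ge C$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\noindent\textbf{Definition 3.} Fix a sampling period $t_s>0$ and a compact
subset of $\cH^2$, both independent of $T$. In a \textbf{common-prediction
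protocol}, each agent computes a pair $\hat K=(\hat K_1,\hat K_2)$ in this set
at every sampling time. For every $Q\in U$ the two agents obtain the same pair
almost surely. Until the next sample, agent $k$ applies
$u_k=-\BR(Q_k,\hat K_{-k})x$.

\smallskip
This definition keeps the policy update of PACE and its agreement property
(Soltanian and Zhang, 2025a, Remark~1), and it allows any estimator.

\begin{theorem}\label{thm:pace}
(a) In every regular game there is $c>0$ such that, for all large $T$, every
common-prediction protocol with the given period and compact set satisfies
\[
\bar R_T\ge c\sqrt{T/\log T}.
\]
(b) Let $\kappa\le1/8$ and allow arbitrary protocols. If some $\cF_T$-measurable
estimate $\hat K$ satisfies $\sup_U\E\|\hat K-K(Q)\|^2\le T^{-1+o(1)}$, then
\[
\liminf\bar R_T/\log T\ge C+(1-8\kappa)\,p/2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

\noindent\textbf{Remark 3.} Theorem~\ref{thm:pace} does not concern the
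noise-free model in which PACE was proposed. There each agent recovers the
peer's input exactly from the state and its own input, so agreement is free.

\section{Examples}
\subsection*{Example 1: Scalar Shared Control}
For $n=m=B=1$ we have $M_k=-\mu_k$ with $\mu_k=K_k/(K_1+K_2-A)$, and
\[
C=\frac{\mu_1^2(1-\mu_2)^2+\mu_2^2(1-\mu_1)^2}{(1-\mu_1\mu_2)^2}.
\]
At a regular symmetric equilibrium, \eqref{eq:bal} reads $\mu(1-\mu)^2\ge0$ and
is strict, so all nearby games are balanced. For an integrator with $Q_1=Q_2$
we get $\mu_k=1/2$. The optimal local minimax regret is then $\frac29\log T$,
while common predictions cost $\Omega(\sqrt{T/\log T})$. For every $A\le0$ we
have $\mu_1+\mu_2\le1$ and $|E_k|\le\mu_k$. By Theorem~\ref{thm:lower}(b), $C$
is then within a factor of four of the optimum, whether or not the game is
balanced.

\subsection*{Example 2: A Stable Plant with Costly Actuation}
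Let $A$ be Hurwitz, in any dimension, and let $Q=\lambda Q'$ with $\lambda>0$
small. Select the branch of \eqref{eq:nash} through $K=0$. Then $K_k$, $M_k$
and $E_k$ are $O(\lambda)$. The game is regular, and $C=O(\lambda^2)$ is the
optimal constant. By Theorem~\ref{thm:pace}(b), an accurate common estimate of
both gains raises the constant to at least $p/2-O(\lambda)$. Thus agreement can
multiply the regret by an arbitrarily large factor even when signaling is
allowed.

\section{Conclusion and Future Works}
With a shared actuator and process noise, two agents can learn a regular Nash
equilibrium at logarithmic regret by agreeing only on the closed loop.
Best-responding agents who insist on common predictions of both gains incur
polynomial regret. We have not determined the optimal regret constant outside
the two regions of Theorem~\ref{thm:lower}(c), and we do not claim that $1/8$
is sharp. Our lower bounds let the whole cost matrices vary, and they need not
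hold for restricted families or separate actuators. Efficient construction of
the handshake and incentives to deviate from the protocol are not addressed.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
T. Ba\c{s}ar and G. J. Olsder. \emph{Dynamic Noncooperative Game Theory}. SIAM, 1998.

A. Bonatti, G. Cisternas, and J. Toikka. Dynamic oligopoly with incomplete information. \emph{Rev. Econ. Stud.}, 2017.

J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Oper. Res.}, 2012.

G. Chen and D. G\"und\"uz. Implicit communication in linear quadratic Gaussian control systems. arXiv:2509.16146, 2025.

G. Chen and D. G\"und\"uz. The control plant as a communication channel: Implicit communication for decentralized LQG control. arXiv:2605.01903, 2026.

D. Chu, X. Gao, and Y. Zhang. Learning under opponent unawareness in linear-quadratic stochastic games. arXiv:2608.08268, 2026.

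T. E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 1970.

A. P. Hekstra and F. M. J. Willems. Dependence balance bounds for single-output two-way channels. \emph{IEEE Trans. Inf. Theory}, 1989.

T. Kadota, M. Zakai, and J. Ziv. Mutual information of the white Gaussian channel with and without feedback. \emph{IEEE Trans. Inf. Theory}, 1971.

T. L. Lai. Asymptotically efficient adaptive control in stochastic regression models. \emph{Adv. Appl. Math.}, 1986.

J. Li, A. Siththaranjan, S. Sojoudi, C. Tomlin, and A. Bajcsy. Intent demonstration in general-sum dynamic games via iterative linear-quadratic approximations. arXiv:2402.10182, 2024.

Y. Li, G. Carboni, F. Gonzalez, D. Campolo, and E. Burdet. Differential game theory for versatile physical human--robot interaction. \emph{Nat. Mach. Intell.}, 2019.

C. Liu, W. Zhang, and M. Tomizuka. Who to blame? Learning and control strategies with information asymmetry. \emph{American Control Conference}, 2016.

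A. Marcet and T. J. Sargent. Convergence of least squares learning mechanisms in self-referential linear stochastic models. \emph{J. Econ. Theory}, 1989.

E. Mazumdar, L. J. Ratliff, M. I. Jordan, and S. S. Sastry. Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. \emph{AAMAS}, 2020.

Y. Polyanskiy, H. V. Poor, and S. Verd\'u. Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. \emph{IEEE Trans. Inf. Theory}, 2011.

J. Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inf. Theory}, 1984.

R. Selten. \emph{Preispolitik der Mehrproduktenunternehmung in der statischen Theorie}. Springer, 1970.

M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. \emph{ICML}, 2020.

S. Y. Soltanian and W. Zhang. PACE: A framework for learning and control in linear incomplete-information differential games. arXiv:2504.17128, 2025a.

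S. Y. Soltanian and W. Zhang. Peer-aware cost estimation in nonlinear general-sum dynamic games for mutual learning and intent inference. arXiv:2504.17129, 2025b.
\par}

\appendix
\section{Proof of Theorem 1}\label{app:A}
In the appendices, $c$ denotes a positive constant that may change from line to
line. It may depend on the nominal game, but not on $T$, $j$, $\gamma$ or the
small radius $\delta$.

\begin{lemma}[Local Structure and Genericity]\label{lem:coord}
The regular games form an open set on which $K$ and $C$ are smooth. Near a
regular game, $\phi_k$ is smooth and $K_k(Q)=\phi_k(Q_k,Y(Q))$. At that game,
\begin{equation}\label{eq:ident}
\partial_Y\phi_k=E_k\Gamma^{-1},\quad
\partial_{Q_k}Y=\Gamma(I+M_k)^{-1}L,\quad
\Gamma=I+E_1+E_2,\quad I+E_{-k}=(I+M_k)^{-1}\Gamma .
\end{equation}
If the rule is semialgebraic, almost every game in its domain is regular.
\end{lemma}
\begin{proof}
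Differentiating the first equation of \eqref{eq:nash} with $Y$ free gives
$(I+M_k)\,dK_k=M_k\,dY+L\,dQ_k$. The implicit function theorem yields $\phi_k$,
with $D_k:=\partial_Y\phi_k=(I+M_k)^{-1}M_k$. Since
\[
I-D_1-D_2=(I+M_1)^{-1}(I-M_1M_2)(I+M_2)^{-1}=\Gamma^{-1},
\]
the equation $Y=\phi_1+\phi_2$ has a locally unique smooth solution. By
continuity the rule selects it. This gives smoothness, openness and
\eqref{eq:ident}.

For genericity, put $P_k=\cL_Y(Q_k+K_k^\top K_k)$. Then $K_k=B^\top P_k$, and
$Q$ is a polynomial function of $(P_1,P_2)$. Fix a stabilizing value of
$P_1+P_2$. The three determinants in Definition~1 are polynomials in $P_1$, and
each equals $1$ at $P_1=0$ or at $P_2=0$. By Fubini's theorem they vanish only
on a null set of pairs $(P_1,P_2)$, whose image in $Q$ is null. Finally, a
semialgebraic rule is defined and continuous near almost every point of its
domain.
\end{proof}

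We use a standard estimate. Let $dx=Fx\,dt+dw$, with $F$ in a compact set of
Hurwitz matrices and stationary covariance $\Sigma_F$. For $\tau\ge1$, the
matrix $\hat\Sigma=\tau^{-1}\int_0^\tau xx^\top dt$ satisfies
\begin{equation}\label{eq:ou}
|\E\hat\Sigma-\Sigma_F|\le c(1+|x(0)|^2)/\tau,\qquad
\E|\hat\Sigma-\Sigma_F|^2\le c(1+|x(0)|^4)/\tau .
\end{equation}
Both bounds follow from the exponential decay of the mean and autocovariance
and from the formula for Gaussian fourth moments.

\begin{lemma}[Learning after the Handshake]\label{lem:local}
Fix a regular $Q^0$ and $\varepsilon,\rho_0>0$. There are $\gamma,\delta>0$
such that \eqref{eq:policy}--\eqref{eq:update} give
\[
R_T\le(C(Q^0)+\varepsilon)\log T+O(1),\qquad
V_{k,T}\le(p+\varepsilon)\log T+O(1),
\]
uniformly over $|Q-Q^0|\le\delta$ and $|x(0)|\le\rho_0$. The gains converge to
$K(Q)$ almost surely.
\end{lemma}
\begin{proof}
Let $s_j=\Gamma^{-1}(Y(Q)-\hat Y_j)$ and
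$\zeta_j=K_1^{(j)}+K_2^{(j)}-\hat Y_j$. Clipping ensures $\|s_j\|\le c\delta$.
By \eqref{eq:ident} and the mean value theorem,
\begin{equation}\label{eq:lin}
K_k(Q)-K_k^{(j)}=E_ks_j+O(\delta\|s_j\|),\qquad
\zeta_j=s_j+O(\delta\|s_j\|).
\end{equation}
The closed-loop matrix stays within $c\delta$ of $A_{Y^0}$. For small $\delta$,
a common quadratic Lyapunov function therefore gives $\sup_t\E|x(t)|^4\le c$.

Let $\hat\Sigma_j$ be the average of $xx^\top$ over epoch $j$. The residual
equals $-B\zeta_jx\,dt+dw$, so $g_j=J_j\zeta_j-n_j$, where
\[
\langle\Delta,J_j\Delta'\rangle=\tr(B\Delta\hat\Sigma_j\Delta'^\top B^\top),
\qquad
\langle n_j,\Delta\rangle=\tau_j^{-1}\int_{\text{epoch }j}(B\Delta x)^\top dw .
\]
Before clipping, the next error is
$(1-\gamma)s_j+\gamma n_j-\gamma(J_j\zeta_j-s_j)$. Clipping does not increase
the absolute value of any coordinate. Put $b_j=\tau_j\max_i\E s_{j,i}^2$, with
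coordinates taken in the clipping basis.

Condition on the start of the epoch. Then $n_j$ has mean zero, and
\eqref{eq:ou} applies with $\Sigma_F=\Sigma+O(\delta)$. Using \eqref{eq:lin},
$\|s_j\|\le c\delta$ and the fourth moment bound, we obtain
\[
\tau_j\E n_{j,i}^2\le1+c\delta+c/\tau_j,\qquad
\tau_j\E\|J_j\zeta_j-s_j\|^2\le c\delta^2(1+b_j).
\]
The Cauchy--Schwarz inequality now gives
\[
b_{j+1}\le(1+\gamma)\bigl[(1-\gamma)^2b_j+\gamma^2+c\delta(1+b_j)+c/\tau_j\bigr].
\]
Since $(1+\gamma)(1-\gamma)^2<1$, this recursion is a contraction for small
$\delta$. Hence $\sum_{j<l}b_j\le l\beta+O(1)$, where
$\beta\to\gamma(1+\gamma)/(1+\gamma-\gamma^2)$ as $\delta\to0$.

Each agent's prediction error is $-\zeta_jx$. The operator $\sum_kE_k^*E_k$ is
diagonal in our basis and has trace $C$. By \eqref{eq:ou} and \eqref{eq:lin},
epoch $j$ therefore contributes at most $(C+c\delta)b_j+c\delta^2$ to the
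regret, and at most $(p+c\delta)b_j+c\delta^2$ to each prediction loss. At most
$1+\log T/\log(1+\gamma)$ epochs begin before time $T$, up to one additional
epoch. Choosing first $\gamma$ and then $\delta$ small proves both bounds.
Finally $(b_j)$ is bounded, so $\sum_j\E\|s_j\|^2<\infty$ and $s_j\to0$ almost
surely.
\end{proof}

\begin{lemma}[Error-Free Bits]\label{lem:bit}
Either agent can send one bit without error. The agents can also bring the
state into a fixed ball $|x|\le\rho_0$. For both operations, the expected
duration, the expected integral of $|x|^2+|u_1|^2+|u_2|^2$, and the final value
of $\E|x|^2$ are at most $c(1+|x(0)|^2)$.
\end{lemma}
\begin{proof}
Fix $Y^\circ$ with $F=A-BY^\circ$ Hurwitz, and $v$ with $|Bv|=1$. Both agents
apply $-Y^\circ x/2$ and monitor $\omega(t)=\int_0^t(Bv)^\top(dx-Fx\,dt)$. To
send $b\in\{\pm1\}$, the sender adds $bv/(1+b\omega)$ until $|\omega|=1$. Then
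$\varrho=1+b\omega$ is a three-dimensional Bessel process started at $1$. It
never reaches $0$, so the transmission ends at $\omega=b$. It\^o's formula for
$\varrho^2$ and for $\log\varrho$ shows that the expected duration is $1$ and
that $\E\int\varrho^{-2}dt\le2\log2$.

Let $F^\top P+PF=-I$. It\^o's formula for $x^\top Px$, with Young's inequality
and localization, gives the other bounds. Without the added signal, the drift
of $x^\top Px$ is $\tr P-|x|^2$. This is at most $-(1+|x|^2)/2$ outside a large
ball, so waiting for that ball obeys the same bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:local} with $\varepsilon/2$ at every regular game. Take
each open ball small enough that it contains only regular games and that $C$
varies on it by at most $\varepsilon/2$. Choose a countable subcover
$U_1,U_2,\dots$.

In round $l$ of the handshake, each agent uses Lemma~\ref{lem:bit} and a prefix
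code to send the entries of its matrix to $l$ binary places. The agents stop
when the resulting box lies in one of $U_1,\dots,U_l$, and they select the first
such ball. They bring the state into $|x|\le\rho_0$ and run that ball's
algorithm. Predictions are zero during the handshake.

On a compact set of regular games, a Lebesgue number of a finite subcover
bounds the number of bits, and only finitely many balls are selected. The
handshake thus has bounded expected duration, regret and prediction loss.
Lemma~\ref{lem:local} applies from the stopping time at which it ends.
\end{proof}

\section{Proof of Theorem 2}\label{app:B}
\noindent\textbf{A Prior.} Set $\delta=(\log T)^{-4}$ and let $L^+$ be a linear
right inverse of $L$. Draw $Q_k=Q_k^0+L^+z_k$, where $z_1,z_2$ are independent
and uniform on the ball of radius $\delta$ in $\cH$. For large $T$ these games
lie in $U$. Expectations now include $z=(z_1,z_2)$, and $R\le\bar R_T$ denotes
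the mean regret, which we may assume finite.

Put $s=\Gamma^{-1}(Y(Q)-Y^0)$, so that $\|s\|\le c\delta$. By \eqref{eq:ident},
for fixed $z_k$ the map $z_{-k}\mapsto s$ is uniformly bi-Lipschitz. The
conditional density of $s$ given $z_k$ is therefore at most $c\delta^{-p}$.
Writing $\mathsf h$ for differential entropy and $\MI$ for mutual information,
we get
\begin{equation}\label{eq:prior}
\mathsf h(s\mid z_k)\ge p\log\delta-c,\qquad \MI(z_k;s)\le c .
\end{equation}

For input processes let $\|v\|_T^2=\E\int_0^T|Bv|^2dt$, with inner product
$\langle\cdot,\cdot\rangle_T$. For $\cH$-valued processes let
$\|h\|_T^2=\E\int_0^T\|h\|^2dt$. If $\xi$ is a function of $z$, let $\Pi_\xi$
be the orthogonal projection $(\Pi_\xi v)_t=\E[v_t\mid\cF_t,\xi]$. Write
$\Pi_0$ when $\xi$ is constant and $\Pi_k$ when $\xi=z_k$, and put
$N_k=I-\Pi_k$. These projections commute with multiplication by $x$.

Let $X$ denote the data in $\cF_T$, and let $u=u_1+u_2$. In a white Gaussian
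channel with feedback and a drift of finite expected energy, the mutual
information between message and output is half the integrated causal
mean-square error of the drift (Duncan, 1970; Kadota et al., 1971). Our drift
has finite energy by \eqref{eq:track}. Applying this result conditionally on
$\xi$ and the seed gives
\begin{equation}\label{eq:duncan}
2\,\MI(z;X\mid\xi)=\|u-\Pi_\xi u\|_T^2 .
\end{equation}
Finally, let $\tilde s=s-\Pi_0s$ and $\bar s_k=\Pi_k\tilde s$. Thus $\tilde s$
is an outside observer's error about the aggregate, and $\bar s_k$ is the part
of that error known to agent $k$. Note that $N_ks=\tilde s-\bar s_k$.

\begin{lemma}[Low Regret Reveals the Aggregate]\label{lem:info}
For $1\le t\le T$, $\E\|\tilde s_t\|^2\le c(1+R)/t$. Let $S$ be a fixed
invertible operator on $\cH$, let $O$ be an orthogonal projection of rank $j$,
and let $\xi=(z_k,(I-O)Ss)$. Then
\[
2\,\MI(z;X\mid\xi)\ge j\log\frac{T\delta^2}{1+R}-c .
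\]
\end{lemma}
\begin{proof}
Let $G_t=\int_0^txx^\top$. We have
$xx^\top\succeq\frac12x^*x^{*\top}-|x-x^*|^2I$. By \eqref{eq:ou},
\eqref{eq:track} and Markov's inequality, there is $c_1>0$ such that
$G_t\succeq c_1tI$ outside an event of probability at most $c(1+R)/t$. The
least-squares estimate $(\int_0^tdx\,x^\top)G_t^{-1}$ of $A_Y$ has error
\[
\Bigl(\int_0^tB(u+Yx)x^\top\,dt'\Bigr)G_t^{-1}
+\Bigl(\int_0^tdw\,x^\top\Bigr)G_t^{-1}.
\]
On $\{G_t\succeq c_1tI\}$, Bessel's inequality bounds the squared norm of the
first term by $(c_1t)^{-1}\int_0^t|B(u+Yx)|^2$. On the same event, It\^o's
isometry bounds the mean square of the second term by $c(t+R)/t^2$. Off this
event use the estimate $A_{Y^0}$. Since $B$ has full column rank, we obtain an
estimate of $s$ with mean-square error at most $c(1+R)/t$. The conditional mean
does at least as well.

By \eqref{eq:prior} and $\|s\|\le c\delta$,
\[
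\mathsf h(OSs\mid\xi)=\mathsf h(Ss\mid z_k)-\mathsf h((I-O)Ss\mid z_k)
\ge j\log\delta-c .
\]
The Gaussian entropy bound gives
$\mathsf h(OSs\mid X,\xi)\le\frac j2\log(c(1+R)/T)$. Subtract, and use
$\MI(z;X\mid\xi)\ge\MI(OSs;X\mid\xi)$.
\end{proof}

In the next three lemmas assume $R=O(\log T)$. Then $\|\tilde s\|_T=O(\log T)$
by Lemma~\ref{lem:info}. Let $\hat Y=\Pi_0Y$ and define
\[
e_k=-u_k-K_k(Q)x,\qquad d_k=-u_k-\phi_k(Q_k,\hat Y)x,\qquad y=-u-\hat Yx .
\]
Here $R=\|e_1\|_T^2+\|e_2\|_T^2$. The process $d_k$ is agent $k$'s departure
from a policy of the form \eqref{eq:policy}, and $\Pi_kd_k=d_k$. As in
\eqref{eq:lin},
\begin{equation}\label{eq:dec}
e_k=d_k-(E_k\tilde s)x+r_k,\qquad y=\tilde sx+d_1+d_2+r_1+r_2,\qquad
|r_k|\le c\delta\|\tilde s\|\,|x| .
\end{equation}
Since $\hat Yx$ is $\cF_t$-measurable, \eqref{eq:duncan} also holds with $y$ in
place of $u$.

\begin{lemma}[Averaging over the State]\label{lem:avg}
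If $h$ is a fixed $\cH$-valued linear function of
$(\tilde s,\bar s_1,\bar s_2)$, then $\|hx\|_T=\|h\|_T+O(\log^{-2}T)$. Also
$\|r_k\|_T=O(\log^{-2}T)$.
\end{lemma}
\begin{proof}
Put $\tau=\log^2T$. The process $h$ is a linear combination of $s$, $\Pi_0s$,
$\Pi_1s$ and $\Pi_2s$. Each of these is a martingale in its own filtration,
bounded by $c\delta$. Telescoping their second moments gives
$\int_\tau^T\E\|h_t-h_{t-\tau}\|^2dt\le c\tau\delta^2$.

Let $\nu_t=\int_{t-\tau}^te^{A_Y(t-t')}dw_{t'}$. Given $z$ and the past up to
time $t-\tau$, this vector is centered Gaussian with covariance
$\Sigma+O(\delta)$. Hence
\[
\E|Bh_{t-\tau}\nu_t|^2=(1+O(\delta))\,\E\|h_{t-\tau}\|^2 .
\]
Next, $x_t-\nu_t=(x_t-x_t^*)+e^{A_Y\tau}x^*_{t-\tau}$. By \eqref{eq:track},
$\int_\tau^T\E|h_t(x_t-\nu_t)|^2dt=O(\delta^2\log T)$. Splitting according to
whether $|\nu_t|^2$ exceeds a large multiple of $\log T$, and using the
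Gaussian tail, gives
$\int_\tau^T\E|(h_t-h_{t-\tau})\nu_t|^2dt=O(\delta^2\tau\log T)$. The end
intervals of length $\tau$ contribute $O(\delta^2\tau)$ to the squared norms.
By the triangle inequality,
$\|hx\|_T=(1+O(\delta))\|h\|_T+O(\delta\log^{3/2}T)$, which proves the first
claim.

The same splitting for $x^*$, together with \eqref{eq:track}, gives
$\|r_k\|_T^2\le c\delta^2(\|\tilde s\|_T^2\log T+1+R)=O(\delta^2\log^3T)$.
\end{proof}

All processes in \eqref{eq:dec} thus have norm $O(\log T)$. The errors in
Lemma~\ref{lem:avg} change quadratic expressions in them by $o(1)$.

\begin{lemma}[Weighted Information Bound]\label{lem:flag}
Let $S$ and $Z$ be fixed operators on $\cH$, with $S$ invertible. Put $h=SN_ks$
and $g=N_ky-hx$. Then
\[
\|Z\|_F^2\log T\le\|Zh\|_T^2+2\langle(Z^*Zh)x,g\rangle_T
+\|Z\|_\op^2\|g\|_T^2+o(\log T).
\]
\end{lemma}
\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $Z^*Z$, and put
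$\lambda_{p+1}=0$. Let $O_j$ project onto the first $j$ eigenvectors, and take
$\xi=(z_k,(I-O_j)Ss)$. The process
$y-(O_jh)x-g=\Pi_ky+((I-O_j)h)x$ is measurable with respect to $(\cF_t,\xi)$.
Lemma~\ref{lem:info} and \eqref{eq:duncan} give
\[
j\log T-o(\log T)\le\|y-\Pi_\xi y\|_T^2\le\|(O_jh)x+g\|_T^2 .
\]
Expand the square, apply Lemma~\ref{lem:avg}, multiply by
$\lambda_j-\lambda_{j+1}$ and sum over $j$. The claim follows because
$\sum_j(\lambda_j-\lambda_{j+1})O_j=Z^*Z$.
\end{proof}

The next lemma is where the shared actuator is decisive. An agent can know more
about the aggregate than an outside observer only to the extent that the agents
depart from \eqref{eq:policy}.

\begin{lemma}[Private Knowledge Requires Deviation]\label{lem:leak}
Let $a=\|d_1+d_2\|_T$. Then
\[
2\,\MI(z_k;X)\le a^2+O(1),\qquad \|\bar s_k\|_T\le2a+O(1).
\]
\end{lemma}
\begin{proof}
The chain rule gives $\MI(z_k;X)\le\MI(z_k;s)+\MI(z;X\mid s)$. The first term
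is bounded by \eqref{eq:prior}. Since $\tilde sx$ is $(\cF_t,s)$-measurable,
\eqref{eq:duncan} and \eqref{eq:dec} bound the second by $a^2/2+o(1)$. This
proves the first claim.

Subtracting two instances of \eqref{eq:duncan} gives
$2\,\MI(z_k;X)=\|(\Pi_k-\Pi_0)y\|_T^2$. Moreover,
\[
\bar s_kx=(\Pi_k-\Pi_0)y-(\Pi_k-\Pi_0)(d_1+d_2+r_1+r_2).
\]
Each term on the right has norm at most $a+O(1)$, because $\Pi_k-\Pi_0$ is an
orthogonal projection. Now apply Lemma~\ref{lem:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Since $N_ku_k=0$, the mean prediction loss of agent $k$ is at least
$\|N_ku\|_T^2=2\,\MI(z;X\mid z_k)$. Apply Lemma~\ref{lem:info} with $O=I$.

For (b) and (c) it suffices to consider sequences of horizons along which
$R=O(\log T)$.

(b) Use Lemma~\ref{lem:flag} with $S=I+E_{-k}$ and $Z=M_k$. By
\eqref{eq:ident}, $S$ is invertible and $ZS=E_k$. Up to the remainders in
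\eqref{eq:dec}, we have $g=N_ke_{-k}$ and $(Zh)x=-N_ke_k$. The Cauchy--Schwarz
inequality and Lemma~\ref{lem:avg} yield
\begin{equation}\label{eq:tri}
\|e_k\|_T+\mu_k\|e_{-k}\|_T\ge(\|M_k\|_F-o(1))\sqrt{\log T},\qquad k=1,2 .
\end{equation}
The triangle inequality in $\mathbb R^2$ gives the stated bound. It is positive
because $M_k$ is invertible (Lemma~\ref{lem:inv}).

(c) \emph{Balanced scalar games.} Put
\[
\chi_k=-E_k=\frac{\mu_k(1-\mu_{-k})}{1-\mu_1\mu_2},\qquad
\alpha_k=\frac{\mu_k(1-\mu_{-k})-\mu_{-k}^2(1-\mu_k)}{(1-\mu_1\mu_2)^2}\ge0 .
\]
Direct substitution gives $\chi_k=\alpha_k+\mu_{-k}\alpha_{-k}$ and
$\chi_k+\mu_k\chi_{-k}=\mu_k$. Hence $\sum_k\alpha_k\mu_k=\sum_k\chi_k^2=C$.
Multiplying \eqref{eq:tri} by $\alpha_k$ and summing gives
\[
(C-o(1))\sqrt{\log T}\le\sum_k\chi_k\|e_k\|_T\le\sqrt{CR}.
\]

\emph{Weak coupling.} Let $b=\|d_1-d_2\|_T$ and
$\ell^2=a^2+b^2=2\sum_k\|d_k\|_T^2$. Splitting $e_k$ into $\Pi_ke_k$ and
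$N_ke_k$ gives
\begin{equation}\label{eq:split}
R=\sum_k\|d_k-(E_k\bar s_k)x\|_T^2+\sum_k\|E_kN_ks\|_T^2+o(1).
\end{equation}
By Lemmas~\ref{lem:avg} and~\ref{lem:leak}, the square root of the first sum is
at least
\[
\ell/\sqrt2-2\sqrt2\,\kappa a-O(1)\ge(1-4\kappa)\ell/\sqrt2-O(1).
\]
In particular $\ell=O(\sqrt{\log T})$, and the first sum is at least
$(1-4\kappa)^2\ell^2/2-o(\log T)$.

For the second sum, use Lemma~\ref{lem:flag} with $S=I$ and $Z=E_k$. Up to
remainders, $g=N_kd_{-k}=N_k(d_{-k}-d_k)$, whose norm is at most $b$. Since
$\Pi_{-k}d_{-k}=d_{-k}$,
\begin{align*}
\langle(E_k^*E_kN_ks)x,N_kd_{-k}\rangle_T
&=\langle(E_k^*E_k(\tilde s-\bar s_k))x,d_{-k}\rangle_T\\
&=\langle(E_k^*E_k(\bar s_{-k}-\bar s_k))x,d_{-k}\rangle_T
\le\kappa^2(4a+O(1))\|d_{-k}\|_T .
\end{align*}
Sum over $k$ and use $\|d_1\|_T+\|d_2\|_T\le\ell$ to obtain
\[
\sum_k\|E_kN_ks\|_T^2\ge C\log T-\kappa^2(8a\ell+2b^2)-o(\log T).
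\]
For $0\le a\le\ell$ we have $8a\ell+2(\ell^2-a^2)\le8\ell^2$. Also
$(1-4\kappa)^2/2-8\kappa^2=(1-8\kappa)/2$. Substituting in \eqref{eq:split},
and then using Lemma~\ref{lem:leak}, we conclude that
\begin{equation}\label{eq:master}
R\ge C\log T+\tfrac12(1-8\kappa)\ell^2-o(\log T)
\ge C\log T+(1-8\kappa)\,\MI(z_1;X)-o(\log T).
\end{equation}
Since $\kappa\le1/8$, this proves (c).
\end{proof}

\section{Proof of Theorem 3}\label{app:C}
\begin{lemma}[Best Responses Determine Predictions]\label{lem:inv}
At every stabilizing equilibrium, $M_k$ is invertible. For $K'$ in a compact
subset of $\cH$, uniformly over $Q$ near a regular game,
\[
\|K'-K_{-k}(Q)\|\le c\,\|\BR(Q_k,K')-K_k(Q)\| .
\]
\end{lemma}
\begin{proof}
Write $K=K_k=B^\top P$, where $P=\cL_Y(Q_k+K^\top K)\succ0$ and
$A_Y^\top P+PA_Y\prec0$. Since $KB\succ0$, we have
$\mathbb R^n=\ker K\oplus\operatorname{range}B$. Let $\pi$ be the projection
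onto $\ker K$ along $\operatorname{range}B$, and let $F$ be the restriction of
$\pi A_Y$ to $\ker K$. For nonzero $v\in\ker K$ we have $v^\top PB=0$, so
$v^\top PFv=v^\top PA_Yv<0$. Thus $F$ is Hurwitz.

Suppose that $M_k\Delta=0$, and put $W=\cL_Y(\Delta^\top K+K^\top\Delta)$. Then
$WB=0$. For $v,v'\in\ker K$, the Lyapunov equation for $W$ gives
$(Fv)^\top Wv'+v^\top WFv'=0$. As $F$ is Hurwitz, the form $W$ vanishes on
$\ker K$. Hence $W=0$ and $\Delta^\top K+K^\top\Delta=0$. Applying this to
$v\in\ker K$ gives $\Delta v=0$. Multiplying by $B^\top$ and $B$ gives
$(\Delta B)(KB)+(KB)(\Delta B)=0$, since $\Delta B$ is symmetric. Thus
$\Delta B=0$, and so $\Delta=0$.

Now let $\Delta=K'-K_{-k}$ and $\Xi=\BR(Q_k+H,K')-K$. Substituting
$A-BK'=A_Y+B(K-\Delta)$ in the Riccati equation of the best response gives the
exact identity
\begin{equation}\label{eq:br}
\Xi=M_k\Delta+LH-L(\Xi^\top\Xi+\Delta^\top\Xi+\Xi^\top\Delta).
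\end{equation}
For $H=0$ and bounded $K'$, it follows that $\|M_k\Delta\|\le c\|\Xi\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pace}]
(a) Round $T$ down to a multiple of $t_s$, and work in a small product
neighborhood of $Q^0$ inside $U$. The gains are bounded, so under every $Q$ the
law of the path on $[0,T]$ is equivalent to Wiener measure. Let $f_k(Q_k,X)$ be
the sequence of pairs computed by agent $k$. Agreement implies
$f_1(Q_1,\cdot)=f_2(Q_2,\cdot)$ almost everywhere, for all $Q_1$ and $Q_2$.
Varying one matrix at a time shows that $\hat K$ is a function of the data
alone.

Consider $Q^\eta=(Q_1^0+\eta I,\,Q_2^0-\eta I)$ for small $\eta\ge0$. Let
$\mathbb P_\eta$, $R^\eta$ and $K^\eta$ be its law, regret and equilibrium. By
\eqref{eq:br}, the derivative at $\eta=0$ satisfies
$\dot K_1-M_1\dot K_2=L(I)\ne0$. Hence $\|K^\eta-K^0\|\ge c\eta$. Put
$Z_\eta=\int_0^T\|\hat K-K^\eta\|^2dt$. On every path,
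\begin{equation}\label{eq:sep}
Z_0+Z_\eta\ge c_1\eta^2T .
\end{equation}
Gains are constant on each sampling interval. At time $t$ into the interval,
the conditional covariance of the state is at least $ctI$. Together with
Lemma~\ref{lem:inv}, this gives
\begin{equation}\label{eq:RZ}
R^\eta\ge c\,\E_\eta Z_\eta .
\end{equation}

The applied aggregate gain $\sum_k\BR(Q_k^\eta,\hat K_{-k})$ is smooth in
$(\eta,\hat K)$. Its derivative in $\eta$ at $(0,K^0)$ is $L(I)-L(I)=0$. Its
values at $\eta$ and at $0$ therefore differ by at most
$c\eta(\eta+\|\hat K-K^0\|)$. By Girsanov's theorem,
\begin{align*}
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\eta)
&\le c\eta^2\,\E_0\int_0^T(\eta^2+\|\hat K-K^0\|^2)|x|^2dt\\
&\le c\eta^4(T+R^0)+c\eta^2(1+R^0\log T).
\end{align*}
For the last step, write $x=x^*+(x-x^*)$ and split according to whether
$|x^*|^2$ exceeds a large multiple of $\log T$. Then use \eqref{eq:track},
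\eqref{eq:RZ} and the boundedness of $\hat K$.

If $R^0\ge\sqrt{T/\log T}$, we are done. Otherwise take
$\eta^2=c_2/\sqrt{T\log T}$ with $c_2$ small. For large $T$ the divergence is
at most $1/2$, so by Pinsker's inequality the total variation distance is at
most $1/2$. By \eqref{eq:sep},
\[
\mathbb P_0(Z_0\ge c_1\eta^2T/2)+\mathbb P_\eta(Z_\eta\ge c_1\eta^2T/2)\ge1/2 .
\]
Now \eqref{eq:RZ} gives $R^0+R^\eta\ge c\eta^2T$, which is a constant multiple
of $\sqrt{T/\log T}$.

(b) Use the prior of Appendix~\ref{app:B}, again along horizons with
$R=O(\log T)$. At $z=0$, \eqref{eq:br} gives $dK_k-M_k\,dK_{-k}=dz_k$. The map
$z\mapsto K(Q)$ is therefore uniformly bi-Lipschitz. Projecting $\hat K$ onto
its image and inverting gives an estimate of $z_1$ from $X$ with mean-square
error at most $T^{-1+o(1)}$. Since $\mathsf h(z_1)=p\log\delta+O(1)$, the
Gaussian entropy bound yields $\MI(z_1;X)\ge(p/2-o(1))\log T$. Substituting in
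\eqref{eq:master} completes the proof.
\end{proof}

\end{document}
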